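# Exact Lipschitz Modulus of the Optimal Value in Linear Programming Under Canonical, Structured and Full Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute the Lipschitz modulus of the optimal value of a finite linear program in inequality form, regarded as a function on the set of solvable problems. The objective and the right-hand side are perturbed freely, the perturbations of the constraint matrix range over a prescribed linear subspace, and the norm is arbitrary. At every solvable problem, the modulus is either infinite or equal to an explicit expression in the nominal data. Neither a Slater point nor a bounded optimal set is required. When the matrix is fixed, the formula always applies, and it closes the gap between the estimates of Gisbert, Cánovas, Parra and Toledo for all norms. When the subspace is spanned by rank-one matrices, as happens if a chosen set of entries is perturbed, the modulus is finite if and only if a rank condition holds along the recession directions of the primal and dual optimal sets. For other subspaces this condition is sufficient, but need not be necessary. When all entries are perturbed, deciding finiteness is coNP-complete.

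**Keywords** Lipschitz modulus · Optimal value · Linear programming · Structured perturbations · Constant rank

**Mathematics Subject Classification** 90C31 · 49J53 · 49K40 · 90C05

## 1 Introduction

The subject of this paper is the optimal value of a linear program, restricted to the set of solvable problems. Its Lipschitz modulus at a nominal problem is the infimum of the Lipschitz constants that are valid near that problem. We seek an exact expression for this modulus, also when the nominal problem lies on the boundary of the solvable set and the constraint matrix is perturbed.

The starting point is the work of Gisbert, Cánovas, Parra and Toledo [1] on *canonical perturbations*, which affect the objective and the right-hand side but not the matrix. Building on their study of calmness [2], they obtained lower and upper estimates of the modulus. They also proved that the upper one is exact if the nominal optimal set is bounded [1, Theorems 5.1 and 5.2]. Cánovas, Gisbert, Klatte and Parra [3] later sharpened the lower estimate for perturbations of the objective, by projecting balls orthogonally onto subspaces. This gave them exact moduli in two cases: feasible sets with extreme points, and the Euclidean norm. These two papers are the closest antecedents of the present one.

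We go beyond them in two ways. First, we give the exact modulus under canonical perturbations for every solvable problem and every norm. Second, and mainly, we let the matrix vary along an arbitrary linear subspace, while the objective and the right-hand side remain free. The solvable problems then form a set that may be neither convex nor closed, and the optimal value may be discontinuous on it. The passage from a uniform calmness constant to a Lipschitz constant used in [1] is therefore unavailable. We prove that one formula nevertheless gives the modulus whenever it is finite. For subspaces spanned by rank-one matrices, we also characterize finiteness in terms of the nominal data.

Matrix perturbations are well understood when the primal and dual optimal sets are both bounded, which is Robinson's stability condition [4]. In that case directional derivatives go back to Williams [5], and Lipschitz constants can be found in [6,7]. Hladík [8] studies a worst-case derivative under entrywise perturbation patterns. The linear functional appearing in our formula is the derivative of the Lagrangian with respect to the data, as in [5,8]. Our main concern is what happens when Robinson's condition fails.

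Several related results apply in that situation. Sufficient conditions for continuity of the optimal value are surveyed by Wets [9]. Luo and Tseng [10] characterize the uniform boundedness of Hoffman constants under perturbations of a linear system, a question similar in spirit to ours. Constant rank assumptions on active constraints were introduced in sensitivity analysis by Janin [11], and relaxed versions yield sufficient conditions for Lipschitz continuity of value functions; see Mehlitz and Minchenko [12]. Our rank condition belongs to this tradition, but it only involves index sets determined by recession directions. Moduli of the optimal and feasible set mappings under perturbations of all data are studied in [13,14].

Section 2 presents the model, the goals and the basic tools. Section 3 proves the general formula (Theorem 3.1), and Sect. 4 applies it to canonical perturbations (Theorem 4.1). Section 5 characterizes finiteness for subspaces spanned by rank-one matrices (Theorem 5.1). Section 6 treats perturbations of all data (Theorem 6.1), and Sect. 7 contains the conclusions.

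## 2 Preliminaries and Main Goals

We first fix the model, then introduce the quantity and the condition in terms of which the results are stated, and finally collect the facts needed in the proofs.

### 2.1 The Parameterized Model

Consider the problem in $\mathbb R^n$

$$
\pi:\quad \text{minimize } c'x \quad\text{subject to } a_t'x\le b_t,\ \ t\in T:=\{1,\dots,m\}.
$$

We write $\pi\equiv(c,A,b)$, where $A$ has rows $a_t'$. The dual problem is to maximize $-b'\lambda$ subject to $A'\lambda=-c$, $\lambda\ge0$. The optimal value of $\pi$ is $\vartheta(\pi)$, and the primal and dual optimal sets are $\mathcal F^{\rm op}(\pi)$ and $\Lambda^{\rm op}(\pi)$. A problem is solvable exactly when it is primal and dual feasible. The elements of $\mathcal F^{\rm op}(\pi)\times\Lambda^{\rm op}(\pi)$ are the *Karush–Kuhn–Tucker (KKT) pairs*, that is, the solutions of

$$
Ax\le b,\qquad \lambda\ge0,\qquad A'\lambda=-c,\qquad \lambda'(b-Ax)=0 .
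$$

For them, $\vartheta(\pi)=c'x=-b'\lambda$.

For $J\subset T$, the symbols $A_J$ and $b_J$ denote the rows and entries indexed by $J$, and $\mathbf 1_J\in\mathbb R^m$ is the indicator vector of $J$. We write $\operatorname{row}A$ and $\operatorname{rge}A$ for the row and column spaces. A matrix without rows has rank $0$ and kernel $\mathbb R^n$. The symbols supp, conv and extr stand for support, convex hull and set of extreme points. The Euclidean norm and its operator norm are denoted by $|\cdot|$.

Throughout the paper, $\bar\pi\equiv(\bar c,\bar A,\bar b)$ is a fixed solvable problem, $(\bar x,\bar\lambda)$ is one of its KKT pairs, and

$$
W:=\operatorname{row}\bar A,\qquad K:=\ker\bar A=W^\perp .
$$

A *structure* is a linear subspace $\mathcal S\subset\mathbb R^{m\times n}$. The space of perturbations is

$$
Z:=\mathbb R^n\times\mathcal S\times\mathbb R^m ,
$$

with an arbitrary norm $\|\cdot\|_Z$ and dual norm $\|\cdot\|_{Z^*}$. Canonical perturbations correspond to $\mathcal S=\{0\}$, and *full perturbations* to $\mathcal S=\mathbb R^{m\times n}$. Let $\Pi$ be the set of solvable problems in $\bar\pi+Z$, and let $\vartheta^R_{\mathcal S}:=\vartheta|_\Pi$. Its Lipschitz modulus at $\bar\pi$ is

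$$
\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi):=\limsup_{\substack{\pi,\tilde\pi\to\bar\pi\\ \pi,\tilde\pi\in\Pi}}\frac{|\vartheta(\pi)-\vartheta(\tilde\pi)|}{\|\pi-\tilde\pi\|_Z},
$$

where $0/0:=0$. The function is *Lipschitz continuous at* $\bar\pi$ when this number is finite.

Some formulas are made explicit for the norm

$$
\|(\gamma,E,\beta)\|_Z=\max\Big\{\|\gamma\|_*,\ \max_{t\in T}\|e_t\|_*,\ \|\beta\|_\infty\Big\}. \tag{1}
$$

Here $e_t'$ are the rows of $E$, and $\|\cdot\|_*$ is the dual of an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$, whose distance is denoted by dist. For $\mathcal S=\{0\}$, this is the norm of [1].

### 2.2 Main Goals

For a solvable problem $\pi\equiv(c,A,b)$, consider the nonempty finite sets

$$
\mathcal E^{\rm op}(\pi):=\operatorname{extr}\big(\mathcal F^{\rm op}(\pi)\cap\operatorname{row}A\big),\qquad \mathcal E^{\rm du}(\pi):=\operatorname{extr}\Lambda^{\rm op}(\pi).
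$$

The first one is taken from [1,2]. The minimal faces of $\mathcal F^{\rm op}(\pi)$ are the sets $x+\ker A$ with $x\in\mathcal E^{\rm op}(\pi)$. For $x\in\mathbb R^n$ and $\lambda\in\mathbb R^m$, define the linear functional

$$
\ell_{x,\lambda}(\gamma,E,\beta):=\gamma'x+\lambda'(Ex-\beta).
$$

Our candidate for the modulus is

$$
\kappa(\pi):=\max_{x\in\mathcal E^{\rm op}(\pi)}\ \max_{\lambda\in\mathcal E^{\rm du}(\pi)}\ \min_{z\in\ker A}\ \|\ell_{x+z,\lambda}\|_{Z^*}. \tag{2}
$$

The first goal is to prove that $\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi)\in\{\kappa(\bar\pi),+\infty\}$ for every structure and every norm. The second is to decide which of the two values occurs. For this purpose, consider the recession cones of the two optimal sets,

$$
\mathcal F^\infty(\pi):=\{d: Ad\le0,\ c'd=0\},\qquad \Lambda^\infty(\pi):=\{\mu\ge0: A'\mu=0,\ b'\mu=0\},
$$

and the finite family of index sets

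$$
\mathcal J(\pi):=\big\{\{t\in T:a_t'd=0\}: d\in\mathcal F^\infty(\pi)\big\}\ \cup\ \big\{\operatorname{supp}\mu:\mu\in\Lambda^\infty(\pi)\big\}.
$$

The choice $d=0$ shows that $T\in\mathcal J(\pi)$.

**Definition 2.1** The condition of *constant rank at infinity* (CRI) holds at $\bar\pi$ if

$$
\operatorname{rank}(\bar A+E)_J\le\operatorname{rank}\bar A_J\qquad\text{for all } J\in\mathcal J(\bar\pi)\text{ and all } E\in\mathcal S .
$$

Minors are polynomials and rank is lower semicontinuous. Thus CRI says that, for each $J\in\mathcal J(\bar\pi)$, the rank of $A_J$ is constant for $A\in\bar A+\mathcal S$ near $\bar A$.

### 2.3 Antecedents and Basic Tools

Put

$$
k^+:=\max_{\lambda\in\mathcal E^{\rm du}(\bar\pi)}\|\lambda\|_1,\qquad \rho:=\max_{x\in\mathcal E^{\rm op}(\bar\pi)}\operatorname{dist}(x,K).
$$

The constant $k^+$ is that of [1], since the multipliers of the minimal KKT index sets used there are the extreme points of $\Lambda^{\rm op}(\bar\pi)$. The constant $\rho$ is the largest distance from the origin to a minimal face of $\mathcal F^{\rm op}(\bar\pi)$. As in [1], $\vartheta^R_{\bar c}$ and $\vartheta^R_{\bar b}$ denote the functions $\vartheta(\bar c,\bar A,\cdot)$ and $\vartheta(\cdot,\bar A,\bar b)$, restricted to the sets where they are finite.

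**Theorem 2.1** [1, Theorems 3.1, 5.1 and 5.2] *Let $\mathcal S=\{0\}$ and use the norm (1). Then $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)=k^+$ and*

$$
k^++\operatorname{dist}(0,\mathcal F^{\rm op}(\bar\pi))\le\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi)\le k^++\max_{x\in\mathcal E^{\rm op}(\bar\pi)}\|x\| .
$$

*The second inequality is an equality if $\mathcal F^{\rm op}(\bar\pi)$ is bounded.*

We use this theorem only for comparison and in Corollary 4.1. The other proofs rest on two standard lemmas.

A KKT pair $(x,\lambda)$ of $\pi$ is called *basic, with basis* $D\subset T$, if $(a_t)_{t\in D}$ is a basis of $\operatorname{row}A$, $A_Dx=b_D$ and $\operatorname{supp}\lambda\subset D$.

**Lemma 2.1** *Let $\pi$ and $\tilde\pi$ be solvable.*

*(i) The basic pairs of $\pi$ are the elements of $(\mathcal E^{\rm op}(\pi)+\ker A)\times\mathcal E^{\rm du}(\pi)$.*

*(ii) If $\lambda\in\Lambda^{\rm op}(\pi)$ and $\tilde x\in\mathcal F^{\rm op}(\tilde\pi)$, then $\vartheta(\pi)-\vartheta(\tilde\pi)\le\ell_{\tilde x,\lambda}(\pi-\tilde\pi)$.*

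*Proof* (i) An optimal point belongs to a minimal face if and only if its active rows span $\operatorname{row}A$. A dual optimal point is extreme if and only if the rows indexed by its support are linearly independent. These rows are active at every optimal point. Hence they can be completed to a basis of $\operatorname{row}A$ by rows active on any given minimal face of $\mathcal F^{\rm op}(\pi)$.

(ii) We have $\ell_{\tilde x,\lambda}(\pi)=(c+A'\lambda)'\tilde x-b'\lambda=\vartheta(\pi)$, whereas $\ell_{\tilde x,\lambda}(\tilde\pi)=\vartheta(\tilde\pi)+\lambda'(\tilde A\tilde x-\tilde b)\le\vartheta(\tilde\pi)$. □

**Lemma 2.2** *Let $M^r\to M$ be matrices with $\operatorname{rank}M^r=\operatorname{rank}M$. Then each $z\in\ker M$ is a limit of vectors $z^r\in\ker M^r$. Moreover, $\operatorname{row}M$ and $\ker M^r$ are complementary subspaces for large $r$.*

*Proof* The case $M=0$ is trivial. Otherwise, let $I$ index a maximal independent family of rows of $M$. For large $r$, the orthogonal projector onto $\operatorname{row}M^r$ is $(M_I^r)'(M^r_I(M_I^r)')^{-1}M^r_I$, which converges to the projector onto $\operatorname{row}M$. This gives the first assertion. The second follows by counting dimensions, since $M^r$ is injective on $\operatorname{row}M$ for large $r$. □

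Finally, every $A\in\bar A+\mathcal S$ is the matrix of a problem in $\Pi$, namely

$$
\pi[A]:=\big(-A'\bar\lambda,\ A,\ \bar b+(A-\bar A)\bar x\big). \tag{3}
$$

Indeed, $(\bar x,\bar\lambda)$ is a KKT pair of $\pi[A]$. Note that $\pi[A]\to\bar\pi$ as $A\to\bar A$.

## 3 Lipschitz Modulus Under Structured Perturbations

In this section the structure and the norm are arbitrary. For $\lambda\in\Lambda^{\rm op}(\bar\pi)$, put

$$
H_\lambda:=\{(\gamma,E,\beta)\in Z:\ \gamma+E'\lambda\in W\}.
$$

This nonzero subspace is the common kernel of the functionals

$$
(\ell_{x+z,\lambda}-\ell_{x,\lambda})(\gamma,E,\beta)=z'(\gamma+E'\lambda),\qquad z\in K. \tag{4}
$$

They form a linear subspace of $Z^*$, which is therefore the annihilator of $H_\lambda$. By the Hahn–Banach theorem,

$$
\min_{z\in K}\|\ell_{x+z,\lambda}\|_{Z^*}=\max\{\ell_{x,\lambda}(h): h\in H_\lambda,\ \|h\|_Z=1\}. \tag{5}
$$

**Proposition 3.1** *For every $\pi\in\Pi$, one has $\operatorname{lip}\vartheta^R_{\mathcal S}(\pi)\ge\kappa(\pi)$.*

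*Proof* Since $\pi+Z=\bar\pi+Z$ and the nominal problem is arbitrary, it suffices to consider $\pi=\bar\pi$. We may assume that $\vartheta^R_{\mathcal S}$ has a Lipschitz constant $C$ near $\bar\pi$.

Take $x\in\mathcal E^{\rm op}(\bar\pi)$, $\lambda\in\mathcal E^{\rm du}(\bar\pi)$, a basis $D$ of this pair, and a unit vector $h=(\gamma,E,\beta)\in H_\lambda$. There is $\zeta\in\mathbb R^m$, supported in $D$, with $\gamma+E'\lambda=-\bar A'\zeta$. Fix $\varepsilon>0$ and set

$$
\begin{aligned}
A(\tau)&:=\bar A+\tau E, & b(\tau)&:=\bar b+\varepsilon\mathbf 1_{T\setminus D}+\tau\beta,\\
\lambda(\tau)&:=\lambda+\varepsilon\mathbf 1_D+\tau\zeta, & c(\tau)&:=-A(\tau)'\lambda(\tau).
\end{aligned}
$$

The matrix $\bar A_D$ maps $W$ isomorphically onto $\mathbb R^D$. Hence, for small $|\tau|$, there is a unique $x(\tau)\in W$ with $A(\tau)_Dx(\tau)=b(\tau)_D$, and $x(\tau)\to x$ as $\tau\to0$. For small $|\tau|$, the other constraints hold strictly at $x(\tau)$, and $\lambda(\tau)\ge0$. So $(x(\tau),\lambda(\tau))$ is a KKT pair of $\pi(\tau):=(c(\tau),A(\tau),b(\tau))$. In particular, $\pi(\tau)\in\Pi$ and $\vartheta(\pi(\tau))=-b(\tau)'\lambda(\tau)$.

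Since $\bar b'\zeta=x'\bar A'\zeta=-x'(\gamma+E'\lambda)$, the derivatives at $\tau=0$ are

$$
\frac{d}{d\tau}\vartheta(\pi(\tau))=\ell_{x,\lambda}(h)-\varepsilon\beta'\mathbf 1_D,\qquad \frac{d}{d\tau}\pi(\tau)=h-\varepsilon(E'\mathbf 1_D,0,0).
$$

As $\pi(0)\to\bar\pi$ when $\varepsilon\downarrow0$, for small $\varepsilon$ we obtain

$$
\ell_{x,\lambda}(h)-\varepsilon\beta'\mathbf 1_D\le C\,\|h-\varepsilon(E'\mathbf 1_D,0,0)\|_Z .
$$

Thus $\ell_{x,\lambda}(h)\le C$, and (5) gives $\kappa(\bar\pi)\le C$. □

The reverse inequality is harder because a basis of a perturbed problem may become linearly dependent in the limit. Call $D\subset T$ a *limiting basis* if there is a sequence $\pi^r\to\bar\pi$ in $\Pi$ such that each $\pi^r$ has a basic pair with basis $D$. Consider the following two conditions.

**(B1)** $\operatorname{rank}A=\operatorname{rank}\bar A$ for all $A\in\bar A+\mathcal S$ near $\bar A$.

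**(B2)** For every limiting basis $D$,

$$
\{d\in\mathcal F^\infty(\bar\pi)\cap W:\bar A_Dd=0\}=\{0\},\qquad \{\mu\in\Lambda^\infty(\bar\pi):\operatorname{supp}\mu\subset D\}=\{0\}.
$$

**Lemma 3.1** *If $\vartheta^R_{\mathcal S}$ is Lipschitz continuous at $\bar\pi$, then (B1) and (B2) hold.*

*Proof* By Proposition 3.1, $\kappa$ is bounded on a neighborhood of $\bar\pi$ in $\Pi$. Restricting $\ell_{x,\lambda}$ to perturbations with $E=0$ shows that $\|\ell_{x,\lambda}\|_{Z^*}\ge\alpha(|x|+|\lambda|)$, where $\alpha>0$ depends only on the norm. Let $P_A$ be the orthogonal projector onto $\operatorname{row}A$. By Lemma 2.1(i), there is a constant $C$ such that

$$
|P_Ax|+|\lambda|\le C\quad\text{for every basic pair }(x,\lambda)\text{ of every }\pi\in\Pi\text{ near }\bar\pi. \tag{6}
$$

Suppose that (B1) fails. Then there are $A^r\to\bar A$ in $\bar A+\mathcal S$ with $\operatorname{rank}A^r>\operatorname{rank}\bar A$. Counting dimensions, we find $z^r\in K\cap\operatorname{row}A^r$ with $|z^r|=1$. Note that $A^rz^r=(A^r-\bar A)z^r\to0$. Let $(x^r,\lambda^r)$ be a basic pair of $\pi[A^r]$. For fixed $s>0$, the pair $(x^r+sz^r,\lambda^r)$ is basic for $\pi[A^r]+(0,0,sA^rz^r)$, and these problems also tend to $\bar\pi$. Applying (6) to both pairs gives $s\le2C$. This is impossible, as $s$ is arbitrary.

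Now let $D$ be a limiting basis, with associated problems $\pi^r\equiv(c^r,A^r,b^r)$ and basic pairs $(x^r,\lambda^r)$. Let $d\in\mathcal F^\infty(\bar\pi)\cap W$ satisfy $\bar A_Dd=0$, and fix $s>0$. The pair $(x^r+sd,\lambda^r)$ is basic for

$$
\pi^r+\big(0,0,s(A^r-\bar A)d\big).
$$

Indeed, its slack vector $b^r-A^rx^r-s\bar Ad$ is nonnegative and vanishes on $D$. These problems tend to $\bar\pi$, so (6) yields $s|P_{A^r}d|\le2C$ for large $r$. Hence $s|A^rd|\le2C|A^r|$. Letting $r\to\infty$ and then $s\to\infty$, we get $\bar Ad=0$. Since $d\in W$, it follows that $d=0$.

Similarly, let $\mu\in\Lambda^\infty(\bar\pi)$ be supported in $D$. Then $(x^r,\lambda^r+s\mu)$ is basic for $\pi^r-(s(A^r)'\mu,0,0)$, which tends to $\bar\pi$. By (6), $s|\mu|\le2C$ for all $s>0$, so $\mu=0$. □

**Lemma 3.2** *Assume (B1) and (B2), and let $\pi^r\to\bar\pi$ in $\Pi$. Along a subsequence, there are KKT pairs of $\pi^r$ converging to a point of $\operatorname{conv}\mathcal E^{\rm op}(\bar\pi)\times\operatorname{conv}\mathcal E^{\rm du}(\bar\pi)$.*

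*Proof* Passing to a subsequence, choose basic pairs $(x^r,\lambda^r)$ with a common basis $D$. By (B1) and Lemma 2.2, we may add to $x^r$ an element of $\ker A^r$ so that $x^r\in W$.

Suppose that these pairs are unbounded. Along a subsequence, $\sigma_r:=|x^r|+|\lambda^r|\to\infty$ and $(x^r,\lambda^r)/\sigma_r\to(d,\mu)\ne0$. Divide by $\sigma_r$ the primal and dual constraints, the equations $A^r_Dx^r=b^r_D$, and the identity $(c^r)'x^r+(b^r)'\lambda^r=0$. In the limit,

$$
\begin{gathered}
d\in W,\quad \bar Ad\le0,\quad\bar A_Dd=0,\\
\mu\ge0,\quad\bar A'\mu=0,\quad\operatorname{supp}\mu\subset D,\quad \bar c'd+\bar b'\mu=0 .
\end{gathered}
$$

Now $\bar c'd=-\bar\lambda'\bar Ad\ge0$ and $\bar b'\mu\ge\mu'\bar A\bar x=0$, so both numbers vanish. Thus $d\in\mathcal F^\infty(\bar\pi)$ and $\mu\in\Lambda^\infty(\bar\pi)$, contrary to (B2).

Consequently, a subsequence of $(x^r,\lambda^r)$ converges to a KKT pair $(x,\lambda)$ of $\bar\pi$. Its components belong, respectively, to

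$$
\{y\in\mathcal F^{\rm op}(\bar\pi)\cap W:\bar A_Dy=\bar b_D\}\quad\text{and}\quad\{\xi\in\Lambda^{\rm op}(\bar\pi):\operatorname{supp}\xi\subset D\}.
$$

These sets are faces of $\mathcal F^{\rm op}(\bar\pi)\cap W$ and $\Lambda^{\rm op}(\bar\pi)$. Their recession cones are the cones in (B2), so they are bounded. A bounded face of a polyhedron is the convex hull of the extreme points of the polyhedron that it contains. □

**Theorem 3.1** *Let $\bar\pi$ be solvable. For any structure $\mathcal S$ and any norm on $Z$, the following are equivalent:*

*(i) $\vartheta^R_{\mathcal S}$ is Lipschitz continuous at $\bar\pi$;*

*(ii) conditions (B1) and (B2) hold;*

*(iii) $\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi)=\kappa(\bar\pi)$.*

*Proof* Clearly (iii) implies (i), and Lemma 3.1 shows that (i) implies (ii). Assume (ii), and put $L:=\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi)\in[0,+\infty]$. By Proposition 3.1, it suffices to show $L\le\kappa(\bar\pi)$.

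Choose $\pi^r\ne\tilde\pi^r$ in $\Pi$, both tending to $\bar\pi$, such that

$$
\frac{\vartheta(\pi^r)-\vartheta(\tilde\pi^r)}{\|\pi^r-\tilde\pi^r\|_Z}\to L,\qquad \frac{\pi^r-\tilde\pi^r}{\|\pi^r-\tilde\pi^r\|_Z}\to h=(\gamma,E,\beta).
$$

After two applications of Lemma 3.2, we may assume that there are $\lambda^r\in\Lambda^{\rm op}(\pi^r)$ and $\tilde x^r\in\mathcal F^{\rm op}(\tilde\pi^r)$ with

$$
\lambda^r\to\lambda\in\operatorname{conv}\mathcal E^{\rm du}(\bar\pi),\qquad\tilde x^r\to x\in\operatorname{conv}\mathcal E^{\rm op}(\bar\pi).
$$

Given $z\in K$, (B1) and Lemma 2.2 provide $z^r\in\ker\tilde A^r$ with $z^r\to z$. The point $\tilde x^r+z^r$ is also optimal for $\tilde\pi^r$. Applying Lemma 2.1(ii) to it and passing to the limit, we obtain from (4)

$$
0\le L\le\ell_{x,\lambda}(h)+z'(\gamma+E'\lambda)\qquad\text{for all }z\in K .
$$

A linear function that is bounded below on $K$ vanishes there. Hence $h\in H_\lambda$ and $L\le\ell_{x,\lambda}(h)$.

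We claim that $h\in H_{\hat\lambda}$ for every $\hat\lambda\in\Lambda^{\rm op}(\bar\pi)$. Put $\nu:=\hat\lambda-\lambda$, so that $\bar A'\nu=0$. For $z\in K$, use (B1) and Lemma 2.2 to choose $y^r\in\ker(\bar A+E/r)$ with $y^r\to z$. Then $0=\nu'(\bar A+E/r)y^r=\nu'Ey^r/r$, and so $\nu'Ez=0$. Therefore $E'\nu\in W$, which proves the claim.

Finally, $\ell_{x,\lambda}(h)$ is affine in each of $x$ and $\lambda$ separately. Thus there are $\hat x\in\mathcal E^{\rm op}(\bar\pi)$ and $\hat\lambda\in\mathcal E^{\rm du}(\bar\pi)$ with $\ell_{x,\lambda}(h)\le\ell_{\hat x,\hat\lambda}(h)$. As $h$ is a unit vector of $H_{\hat\lambda}$, formula (5) gives $L\le\kappa(\bar\pi)$. □

The value $\kappa(\bar\pi)$ involves only the nominal problem, but (B2) refers to nearby ones. The next corollary gives a sufficient condition on the nominal data.

**Corollary 3.1** *For any structure and any norm, if CRI holds at $\bar\pi$, then $\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi)=\kappa(\bar\pi)$.*

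*Proof* CRI with $J=T$ gives (B1). Let $D$ be a limiting basis. By (B1), $D$ has $\dim W$ elements, and the rows of $A_D$ are independent for some $A\in\bar A+\mathcal S$.

Suppose that $0\ne d\in\mathcal F^\infty(\bar\pi)\cap W$ and $\bar A_Dd=0$. Then $J:=\{t:\bar a_t'd=0\}$ contains $D$, and $\operatorname{rank}\bar A_J<\dim W\le\operatorname{rank}A_J$. This contradicts CRI.

Suppose that $0\neq\mu\in\Lambda^\infty(\bar\pi)$ and $J:=\operatorname{supp}\mu\subset D$. Then the rows of $\bar A_J$ are dependent and those of $A_J$ are independent, which again contradicts CRI. So (B2) holds, and Theorem 3.1 applies. □

## 4 Lipschitz Modulus Under Canonical Perturbations

When the matrix is fixed, CRI is automatic. The two estimates of Theorem 2.1 can therefore be replaced by one equality.

**Theorem 4.1** *Let $\bar\pi$ be solvable and $\mathcal S=\{0\}$. Then $\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi)=\kappa(\bar\pi)$ for every norm on $Z$. For the norm (1), with any norm on $\mathbb R^n$,*

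$$
\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi)=k^++\rho\qquad\text{and}\qquad\operatorname{lip}\vartheta^R_{\bar b}(\bar c)=\rho .
$$

*Proof* The first assertion follows from Corollary 3.1. For $\omega>0$, consider the norm $\max\{\|\gamma\|_*,\omega\|\beta\|_\infty\}$ on $Z$. Then $\|\ell_{x,\lambda}\|_{Z^*}=\|x\|+\|\lambda\|_1/\omega$, so the modulus equals $\rho+k^+/\omega$. The choice $\omega=1$ gives the first formula. Restricting to $b=\bar b$ and letting $\omega\to\infty$ gives $\operatorname{lip}\vartheta^R_{\bar b}(\bar c)\le\rho$.

Conversely, let $x\in\mathcal E^{\rm op}(\bar\pi)$, and let $D$ be a basis of a basic pair $(x,\lambda)$. For $\varepsilon>0$, put $c^\varepsilon:=\bar c-\varepsilon\bar A'\mathbf 1_D$. If $\gamma\in W$ and $|\tau|$ is small, then $-(c^\varepsilon+\tau\gamma)$ is a nonnegative combination of $(\bar a_t)_{t\in D}$. Hence $\vartheta^R_{\bar b}(c^\varepsilon+\tau\gamma)=(c^\varepsilon+\tau\gamma)'x$. Letting $\varepsilon\downarrow0$, we conclude that

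$$
\operatorname{lip}\vartheta^R_{\bar b}(\bar c)\ge\max\{\gamma'x:\gamma\in W,\ \|\gamma\|_*\le1\}=\operatorname{dist}(x,K).\qquad\square
$$

Together with the first assertion of Theorem 2.1, this removes the boundedness assumption from [1, Corollary 5.1].

**Corollary 4.1** *For $\mathcal S=\{0\}$, the norm (1) and every solvable $\bar\pi$,*

$$
\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi)=\operatorname{lip}\vartheta^R_{\bar c}(\bar b)+\operatorname{lip}\vartheta^R_{\bar b}(\bar c).
$$

**Remark 4.1** On $W$, the function $\operatorname{dist}(\cdot,K)$ is the norm whose unit ball is the orthogonal projection of the unit ball of $\|\cdot\|$. Such projections are the idea behind the lower bound of [3], and we claim no novelty for the lower estimate of $\operatorname{lip}\vartheta^R_{\bar b}(\bar c)$. In the two cases settled in [3], namely $K=\{0\}$ and the Euclidean norm, $\rho$ reduces to $\max_{x\in\mathcal E^{\rm op}(\bar\pi)}\|x\|$.

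Outside those two cases, both estimates of Theorem 2.1 may be strict.

**Example 4.1** Endow $\mathbb R^2$ with the norm $\|x\|=\max\{|2x_1+x_2|,|2x_1+3x_2|\}$ of [1, Example 4.2]. Minimize the zero function subject to $-x_1\le-1$ and $x_1\le2$. Then $k^+=0$, $K=\{0\}\times\mathbb R$ and $\mathcal E^{\rm op}(\bar\pi)=\{(1,0)',(2,0)'\}$. Since

$$
x_1=\tfrac34(2x_1+x_2)-\tfrac14(2x_1+3x_2),
$$

we have $\|x\|\ge|x_1|$, with equality for $x_2=-x_1$. Thus $\operatorname{dist}(x,K)=|x_1|$. Theorem 2.1 gives the bounds $1$ and $4$, while the modulus is $2$.

## 5 Lipschitz Modulus Under Perturbations Spanned by Rank-One Matrices

We now show that CRI is also necessary when $\mathcal S$ is spanned by rank-one matrices. This covers the perturbation of any prescribed set of entries, such as some rows, some columns, or the nonzero entries of $\bar A$. The first step concerns a single rank-one direction. All continuity statements are relative to $\Pi$.

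**Lemma 5.1** *Let $\pi\equiv(c,A,b)\in\Pi$ and $J\in\mathcal J(\pi)$. Let $p\in\mathbb R^m$ and $q\in\mathbb R^n$ satisfy*

$$
pq'\in\mathcal S,\qquad p_J\notin\operatorname{rge}A_J,\qquad q\notin\operatorname{row}A_J .
$$

*Then every neighborhood of $\pi$ contains a point of $\Pi$ at which $\vartheta^R_{\mathcal S}$ is discontinuous.*

*Proof* By assumption, there are $v\in\mathbb R^n$ and $\nu\in\mathbb R^m$ with

$$
A_Jv=0,\quad q'v=1,\qquad\operatorname{supp}\nu\subset J,\quad A'\nu=0,\quad p'\nu=1 .
$$

Fix a KKT pair $(x^0,\lambda^0)$ of $\pi$ and a number $\varepsilon>0$. We write $u=u^+-u^-$ for the decomposition of a vector into positive and negative parts.

*Case 1: $J=\{t:a_t'd=0\}$ with $d\in\mathcal F^\infty(\pi)$.* From $0=c'd=-(\lambda^0)'Ad$ we get $\operatorname{supp}\lambda^0\subset J$. Adding to $d$ a small multiple of $v$ if necessary, we may assume

$$
A_Jd=0,\qquad a_t'd<0\ \ (t\notin J),\qquad q'd\ne0 .
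$$

Put $\hat c:=c-\varepsilon A'\mathbf 1_J$ and

$$
Q:=\{\lambda\ge0:\operatorname{supp}\lambda\subset J,\ A'\lambda=-\hat c\}.
$$

This set contains $\lambda^0+\varepsilon\mathbf 1_J+\delta\nu$ for small $|\delta|$. Hence $\Theta:=\{p'\lambda:\lambda\in Q\}$ has more than one point.

For any $\hat b\ge b$, the problem $\hat\pi:=(\hat c,A,\hat b)$ is primal and dual feasible, so it belongs to $\Pi$. For $\theta\in\Theta$, define

$$
\varphi(\hat b,\theta):=\max\{-\hat b'\lambda:\lambda\in Q,\ p'\lambda=\theta\}.
$$

This linear program is feasible, and its objective is bounded above by $\hat c'x^0$. We claim that $\varphi(\hat b,\theta)$ is the optimal value of problems in $\Pi$ arbitrarily close to $\hat\pi$.

Let $\lambda$ attain the maximum. By duality, there are $y\in\mathbb R^n$ and $\eta\in\mathbb R$ such that

$$
a_t'y+\eta p_t\le\hat b_t\quad(t\in J),\qquad\text{with equality if }\lambda_t>0 .
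$$

For large $s>0$, put

$$
x^s:=y+sd,\qquad\tau_s:=\frac{\eta}{q'x^s},\qquad\pi^s:=(\hat c-\tau_s\theta q,\ A+\tau_spq',\ \hat b).
$$

Then $\tau_s\to0$ and $\pi^s\to\hat\pi$ as $s\to\infty$. Moreover,

$$
(A+\tau_spq')x^s=Ay+\eta p+sAd,\qquad (A+\tau_spq')'\lambda=-(\hat c-\tau_s\theta q).
$$

Thus $x^s$ satisfies the constraints of $\pi^s$ indexed by $J$, with equality on $\operatorname{supp}\lambda$. It satisfies the remaining ones for large $s$. So $(x^s,\lambda)$ is a KKT pair of $\pi^s$, and $\vartheta(\pi^s)=-\hat b'\lambda=\varphi(\hat b,\theta)$. This proves the claim.

It follows that continuity of $\vartheta^R_{\mathcal S}$ at $\hat\pi$ forces $\varphi(\hat b,\cdot)$ to be constant on $\Theta$. However,

$$
\varphi(b+\varepsilon p^+,\theta)=\varphi(b+\varepsilon p^-,\theta)-\varepsilon\theta\qquad(\theta\in\Theta).
$$

Hence $\vartheta^R_{\mathcal S}$ is discontinuous at one at least of the two problems $(\hat c,A,b+\varepsilon p^\pm)$. Both tend to $\pi$ as $\varepsilon\downarrow0$.

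*Case 2: $J=\operatorname{supp}\mu$ with $\mu\in\Lambda^\infty(\pi)$.* Note that $p\notin\operatorname{rge}A$. If $q\notin\operatorname{row}A$, then Case 1 applies with $d=0$ and with $T$ in place of $J$. So we may assume $q=A'w$ for some $w\in\mathbb R^m$.

From $\mu'(b-Ax^0)=0$ we get $A_Jx^0=b_J$, and hence $b'\nu=\nu'Ax^0=0$. Adding to $\mu$ a small multiple of $\nu$ if necessary, we may therefore assume $p'\mu\ne0$, while keeping $\mu\in\Lambda^\infty(\pi)$ and $\operatorname{supp}\mu=J$.

Put $\hat b:=b+\varepsilon\mathbf 1_{T\setminus J}$. The point $x^0+\delta v$ satisfies $Ax\le\hat b$ for small $|\delta|$. Hence $\Theta:=\{q'x:Ax\le\hat b\}$ has more than one point. If $\hat c=c-A'u$ with $u\ge0$, then $\hat\pi:=(\hat c,A,\hat b)$ belongs to $\Pi$, and we can define

$$
\psi(\hat c,\theta):=\min\{\hat c'x:Ax\le\hat b,\ q'x=\theta\}\qquad(\theta\in\Theta).
$$

Let $x$ attain this minimum. There are multipliers $\xi\ge0$ and $\eta\in\mathbb R$ with

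$$
\hat c+A'\xi+\eta q=0,\qquad\xi'(\hat b-Ax)=0 .
$$

For large $s>0$, put

$$
\lambda^s:=\xi+s\mu,\qquad\tau_s:=\frac{\eta}{p'\lambda^s},\qquad\pi^s:=(\hat c,\ A+\tau_spq',\ \hat b+\tau_s\theta p).
$$

Then $\pi^s\to\hat\pi$ and $(A+\tau_spq')'\lambda^s=A'\xi+\eta q=-\hat c$. The slack vector of $x$ in $\pi^s$ is $\hat b-Ax\ge0$. It is orthogonal to $\xi$, and also to $\mu$, because $\hat b'\mu=b'\mu=0$ and $A'\mu=0$. So $(x,\lambda^s)$ is a KKT pair of $\pi^s$, and $\vartheta(\pi^s)=\psi(\hat c,\theta)$.

Continuity at $\hat\pi$ therefore forces $\psi(\hat c,\cdot)$ to be constant on $\Theta$. Since

$$
\psi(c-\varepsilon A'w^-,\theta)=\psi(c-\varepsilon A'w^+,\theta)+\varepsilon\theta\qquad(\theta\in\Theta),
$$

the function $\vartheta^R_{\mathcal S}$ is discontinuous at one at least of the problems $(c-\varepsilon A'w^\pm,A,\hat b)$. Both tend to $\pi$ as $\varepsilon\downarrow0$. □

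**Theorem 5.1** *Let $\bar\pi$ be solvable, and let $\mathcal S$ be spanned by rank-one matrices. The following are equivalent:*

*(i) $\vartheta^R_{\mathcal S}$ is Lipschitz continuous at $\bar\pi$;*

*(ii) $\vartheta^R_{\mathcal S}$ is continuous at every point of some neighborhood of $\bar\pi$ in $\Pi$;*

*(iii) CRI holds at $\bar\pi$.*

*Consequently, for every norm on $Z$,*

$$
\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi)=\begin{cases}\kappa(\bar\pi),&\text{if CRI holds at }\bar\pi,\\ +\infty,&\text{otherwise.}\end{cases}
$$

*Proof* Corollary 3.1 shows that (iii) implies (i) and gives the value of the modulus. Obviously (i) implies (ii). It remains to show that (ii) fails when CRI fails.

Let $J\in\mathcal J(\bar\pi)$ violate CRI, and put $j:=\operatorname{rank}\bar A_J$. Let $G_1,\dots,G_N$ be rank-one matrices spanning $\mathcal S$. Choose $I\subset\{1,\dots,N\}$, minimal for inclusion, such that

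$$
\Big(\bar A+\sum_{i\in I}\tau_iG_i\Big)_J
$$

has rank greater than $j$ for some $(\tau_i)_{i\in I}$. Then $I\ne\emptyset$, and some minor of order $j+1$ of this matrix is a nonzero polynomial in $(\tau_i)_{i\in I}$. It is affine in each variable, because each $G_i$ has rank one. By the minimality of $I$, it vanishes whenever one of the variables does. Hence it is a nonzero multiple of $\prod_{i\in I}\tau_i$.

Fix $i_0\in I$, write $G_{i_0}=pq'$, and set

$$
A^r:=\bar A+\frac1r\sum_{i\in I\setminus\{i_0\}}G_i .
$$

By the minimality of $I$ and the lower semicontinuity of rank, $\operatorname{rank}A^r_J=j$ for large $r$. The above minor shows that $\operatorname{rank}(A^r+pq')_J>j$. Therefore

$$
p_J\notin\operatorname{rge}A^r_J,\qquad q\notin\operatorname{row}A^r_J . \tag{7}
$$

Let $\pi^r\equiv(c^r,A^r,b^r):=\pi[A^r]$, as in (3). We check that $J\in\mathcal J(\pi^r)$ for large $r$.

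Suppose first that $J=\{t:\bar a_t'd=0\}$ with $d\in\mathcal F^\infty(\bar\pi)$. Then $\operatorname{supp}\bar\lambda\subset J$. Lemma 2.2 gives $d^r\to d$ with $A^r_Jd^r=0$. For large $r$, the other entries of $A^rd^r$ are negative, and $(c^r)'d^r=-\bar\lambda'A^rd^r=0$. So $d^r\in\mathcal F^\infty(\pi^r)$ determines the same set $J$.

Suppose next that $J=\operatorname{supp}\mu$ with $\mu\in\Lambda^\infty(\bar\pi)$. Then $\bar A_J\bar x=\bar b_J$, and so $A^r_J\bar x=b^r_J$. Lemma 2.2, applied to $(A_J^r)'$, gives vectors $\mu^r\to\mu$, supported in $J$, with $(A^r)'\mu^r=0$. For large $r$, they are positive on $J$, and $(b^r)'\mu^r=(\mu^r)'A^r\bar x=0$. So $\mu^r\in\Lambda^\infty(\pi^r)$ has support $J$.

In view of (7), Lemma 5.1 applies to $\pi^r$ for all large $r$. Since $\pi^r\to\bar\pi$, every neighborhood of $\bar\pi$ contains a discontinuity point of $\vartheta^R_{\mathcal S}$. □

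**Remark 5.1** The proof shows that, for these structures, it suffices to test CRI on the finitely many matrices $E=\sum_{i\in I}G_i$ with $I\subset\{1,\dots,N\}$.

The assumption on $\mathcal S$ cannot be dropped from Theorem 5.1.

**Example 5.1** Consider the problems in $\mathbb R^2$

$$
\text{minimize } c'x\quad\text{subject to}\quad x_1+\tau x_2\le b_1,\quad\tau x_1\le b_2,\quad-x_2\le b_3,
$$

with nominal data $\bar c=(-1,0)'$, $\bar\tau=0$ and $\bar b=(0,1,0)'$. Here $\mathcal S$ is spanned by one matrix of rank two. The direction $(0,1)'\in\mathcal F^\infty(\bar\pi)$ determines $J=\{1,2\}$. The rank of $A_J$ is $1$ for $\tau=0$ and $2$ otherwise, so CRI fails.

For data near the nominal ones, the point $x=(b_1+\tau b_3,-b_3)'$ is feasible, and $(-\tau,1)'$ is a recession direction of the feasible set. If the problem is solvable, then $c_2-\tau c_1\ge0$. In that case $x$ and $\lambda=(-c_1,0,c_2-\tau c_1)'$ form a KKT pair. Thus, near $\bar\pi$,

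$$
\vartheta^R_{\mathcal S}(\pi)=c_1b_1-(c_2-\tau c_1)b_3,
$$

which is Lipschitz continuous at $\bar\pi$.

## 6 Lipschitz Modulus Under Full Perturbations

When every entry of the matrix may vary, CRI becomes a nondegeneracy requirement on the two recession cones:

**(N1)** For every nonzero $d\in\mathcal F^\infty(\bar\pi)$, the rows of $\bar A$ orthogonal to $d$ are linearly independent.

**(N2)** For every nonzero $\mu\in\Lambda^\infty(\bar\pi)$, the rows of $\bar A$ indexed by $\operatorname{supp}\mu$ span $\mathbb R^n$.

Repeated rows are counted separately in (N1). Both conditions are vacuous when the primal and dual optimal sets are bounded.

**Theorem 6.1** *Let $\bar\pi$ be solvable and $\mathcal S=\mathbb R^{m\times n}$. For the norm (1), with any norm on $\mathbb R^n$,*

$$
\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi)=\begin{cases}k^++\rho+k^+\rho,&\text{if (N1) and (N2) hold,}\\ +\infty,&\text{otherwise.}\end{cases}
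$$

*Proof* Here CRI says that, for each $J\in\mathcal J(\bar\pi)$, the rows of $\bar A_J$ are independent or span $\mathbb R^n$. If $J$ comes from $d\ne0$, they cannot span $\mathbb R^n$. If $J$ comes from $\mu\ne0$, they cannot be independent. For these sets, CRI therefore amounts to (N1) and (N2).

The set $J=\emptyset$, which comes from $\mu=0$, imposes no condition. The set $J=T$, which comes from $d=0$, imposes no further one: either $\operatorname{rank}\bar A=n$, or $T$ also comes from a nonzero $d\in K\subset\mathcal F^\infty(\bar\pi)$.

Finally, for the norm (1),

$$
\|\ell_{x,\lambda}\|_{Z^*}=\|x\|+\|\lambda\|_1\|x\|+\|\lambda\|_1 .
$$

Hence $\kappa(\bar\pi)=k^++\rho+k^+\rho$, and Theorem 5.1 applies. □

The next example concerns problems on the boundary of the solvable set.

**Example 6.1** Use the norm (1) associated with the Euclidean norm.

(a) Minimize $x_3$ subject to $x_1\le-1$, $-x_2\le2$, $-x_3\le0$, as in [1, Example 4.1]. The optimal set is unbounded. Since $\bar A$ is nonsingular, (N1) and (N2) hold. Here $k^+=1$ and $\rho=\sqrt5$, so the modulus under full perturbations is $1+2\sqrt5$.

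(b) Minimize $x_1$ subject to $-x_1\le-1$, $-x_2\le0$, $x_1+x_2\le1$. The feasible set is $\{(1,0)'\}$, and there is no Slater point. We have $\mathcal F^\infty(\bar\pi)=\{0\}$ and $\Lambda^{\rm op}(\bar\pi)=(1,0,0)'+\mathbb R_+(1,1,1)'$. Thus (N1) and (N2) hold, $k^+=\rho=1$, and the modulus under full perturbations is $3$.

(c) Keep the objective and the feasible set of (b), but use the constraints $-x_1\le-1$, $x_1\le1$, $-x_2\le0$, $x_2\le0$. Now $\mu=(1,1,0,0)'$ violates (N2), and the modulus under full perturbations is infinite. If the matrix perturbations are confined to the nonzero entries of $\bar A$, no set of rows can increase its rank. Then CRI holds, and (2) gives the modulus $3$.

We close by showing that finiteness admits no polynomial-time test unless P = NP. The reduction is of the kind used for degeneracy testing in [15].

**Proposition 6.1** *Given a solvable problem $\bar\pi$ with rational data, deciding whether $\operatorname{lip}\vartheta^R_{\mathcal S}(\bar\pi)$ is finite for $\mathcal S=\mathbb R^{m\times n}$ is coNP-complete.*

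*Proof* A failure of (N1) is certified by a set $J$ such that $\bar A_J$ has dependent rows and $\mathcal F^\infty(\bar\pi)\cap\ker\bar A_J\neq\{0\}$. A failure of (N2) is certified by a set $J$ such that $\operatorname{rank}\bar A_J<n$ and some nonzero element of $\Lambda^\infty(\bar\pi)$ is supported in $J$. Both certificates can be checked in polynomial time by linear programming, so the problem is in coNP.

For hardness, we use the NP-complete problem PARTITION [16]. Given positive integers $w_1,\dots,w_n$, with $n\ge2$, it asks whether $\sum_i\sigma_iw_i=0$ for some $\sigma\in\{-1,1\}^n$. Let $f_1,\dots,f_{n-1}$ be the unit vectors of $\mathbb R^{n-1}$, and let $f_n:=-\sum_{i<n}f_i$. Take $\bar c=0$, $\bar b=0$, and the matrix $\bar A$ with the $2n$ rows $(f_i',w_i)$ and $(f_i',-w_i)$. These rows span $\mathbb R^n$ and sum to zero. Hence $\mathcal F^\infty(\bar\pi)=\{0\}$, and (N1) holds.

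Write $\mu=(u,v)\geq0$, where $u_i$ and $v_i$ correspond to the two rows with index $i$. Then $\mu\in\Lambda^\infty(\bar\pi)$ if and only if $u_i+v_i$ is independent of $i$ and $\sum_iw_i(u_i-v_i)=0$. The support of a nonzero such $\mu$ meets every pair of rows. If it contains both rows of some pair, its rows span $\mathbb R^n$. Otherwise, it consists of exactly $n$ dependent rows, which do not span $\mathbb R^n$. A vector $\mu$ of the latter kind exists precisely when the instance of PARTITION has a solution. By Theorem 6.1, this happens precisely when the modulus is infinite. □

## 7 Conclusions

For a solvable finite linear program in inequality form, with freely perturbed objective and right-hand side, the Lipschitz modulus of the optimal value relative to the solvable problems behaves as follows.

- For every linear structure of matrix perturbations and every norm, it is either $\kappa(\bar\pi)$ or $+\infty$ (Theorem 3.1). CRI guarantees the first value (Corollary 3.1).
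- Under canonical perturbations, with the norm (1), it always equals $k^++\rho$, the sum of the two partial moduli (Theorem 4.1 and Corollary 4.1).
- For structures spanned by rank-one matrices, its finiteness is equivalent to CRI, and also to continuity of the restricted optimal value throughout a neighborhood (Theorem 5.1).
- Under full perturbations, with the norm (1), it equals $k^++\rho+k^+\rho$ if (N1) and (N2) hold, and is infinite otherwise (Theorem 6.1).

For structures that are not spanned by rank-one matrices, finiteness is characterized by (B1) and (B2), which involve nearby problems. We have not obtained a criterion in terms of the nominal data alone for that case, and Example 5.1 shows that CRI is not one.
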